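# Equivalence of causal phenotype networks by least squares: A short proof of the graphical criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal networks of phenotypes and quantitative trait loci (QTLs) can be told apart from data only when they define different families of distributions. Chaibub Neto, Keller, Attie and Yandell showed that, for homogeneous conditional Gaussian regression models, two networks define the same family exactly when they share their skeleton and v-structures. We give a short proof that uses no earlier theorem on graphical models. Each phenotype is regressed on its parents in the second network. A counting identity and Bessel's inequality then show that the standardized residuals are an orthogonal transformation of the errors of the first network. No edge reversals or intermediate graphs are needed. We also prove that both conditions amount to Markov equivalence, assuming only the moral graph form of d-separation.

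## 1. Introduction

Systems genetics uses genotypes to orient the edges of phenotype networks. To know which orientations can be learned, one must know which directed acyclic graphs (DAGs) give the same statistical model. Chaibub Neto et al. (2010) settled this for homogeneous conditional Gaussian regression (HCGR) models. Their Result 3 identifies distribution equivalence with Markov equivalence. Combined with the classical description of Markov equivalence [Verma and Pearl (1990), Frydenberg (1990)], it gives their Result 4, a criterion in terms of skeletons and v-structures. The shortest earlier route we know to results of this kind turns one graph into the other by reversing carefully chosen edges one at a time [Chickering (1995), Kočka, Bouckaert and Studený (2001)].

In this paper we pass from one network to the other in a single step. Least squares supplies the parameters of the second network, so the only thing to check is that its residuals are independent normal errors. This follows by applying an identity for set functions to explained sums of squares. The identity belongs to the theory of imsets [Studený (2005), Hemmecke, Lindner and Studený (2010)], and we prove it from the definitions.

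Section 2 describes the model. Section 3 states the results and gives an example. The Discussion compares the argument with earlier ones and credits the ideas it borrows. All proofs are in the Supplement that follows it.

## 2. The HCGR model for QTLs and phenotypes

The node set $V=\mathcal Q\cup\mathcal Y$ consists of finitely many QTLs and $T$ phenotypes. A QTL $j$ carries a genotype $q_j$ with finitely many, and at least two, possible values. A phenotype $t$ carries a real value $y_t$. A *network* is a DAG $G$ on $V$ in which the QTLs have no parents. We write $\mathrm{pa}_G(v)$ for the parents of $v$, and $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$.

For $R\subseteq\mathcal Q$, let $F_R$ be the linear space of functions of $(q_j)_{j\in R}$ spanned by the intercept and the genetic predictors used for a trait whose QTLs are $R$. We assume only that each locus $j$ has a nonconstant score $x_j=x_j(q_j)$, such as its additive code, that lies in $F_R$ whenever $j\in R$. The structural equations of $G$ are

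$$
y_t=\mu_t(\mathbf q)+\sum_{v\in \mathrm{pa}_G(t)\cap\mathcal Y}\beta_{tv}\,y_v+\sigma_t\varepsilon_t,
\qquad \mu_t\in F_{\mathrm{pa}_G(t)\cap\mathcal Q},
\tag{2.1}
$$

where $\beta_{tv}\in\mathbb R$, $\sigma_t>0$, and $\boldsymbol\varepsilon\sim N_T(\mathbf 0,I)$ is independent of $\mathbf q$. Let $\mathcal M(G)$ be the set of all conditional laws $p(\mathbf y\mid\mathbf q)$ obtained in this way.

**Remarks.** (1) Dominance and epistasis of any order are allowed. An additive or interacting covariate, restricted to its values in the design, is treated like one more QTL. (2) The joint model given markers $\mathbf m$ is $p(\mathbf y\mid\mathbf q)\,p(\mathbf q\mid\mathbf m)$. The second factor is common to all networks, so networks are compared through $\mathcal M(G)$, whether or not the loci are linked. (3) Since $\mathcal M(G)$ does not involve the law of $\mathbf q$, we are free to give $\mathbf q$ the uniform law in the proofs. This makes the loci independent.

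## 3. A graphical criterion for equivalence

This section recalls the notions being compared and then states the theorem and the identity behind it. The *skeleton* of a DAG records which pairs of nodes are adjacent. A *v-structure* is a pattern $a\to c\leftarrow b$ with $a$ and $b$ distinct and nonadjacent. For disjoint sets $A,B,Z$, we say that $Z$ *d-separates* $A$ from $B$ if every path between them has a noncollider in $Z$, or has a collider that is outside $Z$ and has no descendant in $Z$.

**Definition 1.** Networks $G$ and $H$ are *distribution equivalent* if $\mathcal M(G)=\mathcal M(H)$. They are *Markov equivalent* if their d-separations coincide.

**Theorem 1.** *For networks $G$ and $H$ on $V$, the following are equivalent:*

1. *$G$ and $H$ have the same skeleton and the same v-structures;*
2. *$G$ and $H$ are distribution equivalent;*
3. *$G$ and $H$ are Markov equivalent.*

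Here (1)⇔(2) is Result 4 of Chaibub Neto et al. (2010), and (2)⇔(3) is their Result 3. When $\mathcal Q$ is empty, (1)⇔(3) is the Verma–Pearl theorem for arbitrary DAGs, which is therefore proved along the way. Our tool for (1)⇒(2) is the following identity.

**Result 1.** *If DAGs $G$ and $H$ on $V$ have the same skeleton and the same v-structures, then for every real function $\varphi$ on the subsets of $V$,*

$$
\sum_{v\in V}\bigl\{\varphi(\mathrm{fa}_G(v))-\varphi(\mathrm{pa}_G(v))\bigr\}
=\sum_{v\in V}\bigl\{\varphi(\mathrm{fa}_H(v))-\varphi(\mathrm{pa}_H(v))\bigr\}.
\tag{3.1}
$$

To see what the proof produces, take $G$ to be $Y_1\to Y_2\to Y_3$, with $y_1=\varepsilon_1$, $y_2=y_1+\varepsilon_2$ and $y_3=y_2+\varepsilon_3$. Let $H$ be the reversed chain. Regressing each trait on its parents in $H$ leaves the standardized residuals

$$
e_1=\frac{\varepsilon_1-\varepsilon_2}{\sqrt2},\qquad
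e_2=\frac{\varepsilon_1+\varepsilon_2-2\varepsilon_3}{\sqrt6},\qquad
e_3=\frac{\varepsilon_1+\varepsilon_2+\varepsilon_3}{\sqrt3}.
$$

This is Helmert's orthogonal transformation, so the $e_t$ can serve as the errors of $H$. Result 1 forces such orthogonality whenever condition (1) holds. If we add a QTL acting on $Y_2$ alone, then $Y_1\to Y_2\leftarrow Q$ is a v-structure of $G$ but not of $H$, and the two models differ.

## 4. Discussion

We have reduced the graphical criterion to one counting identity, Bessel's inequality, and test distributions on two or three nodes. Neither d-separation nor a faithfulness theorem enters the proof of (1)⇔(2). The genetic predictors need no separate treatment, since they are simply part of the space onto which we project.

The usual method is that of Chickering (1995). One finds a covered edge among those on which the graphs disagree, checks that reversing it preserves acyclicity and v-structures, reparametrizes the two affected regressions, and argues by induction. Kočka, Bouckaert and Studený (2001) derive the Verma–Pearl theorem from such a sequence, which also requires that each reversal preserve d-separation. Covered reversals remain the tool for invariance proofs in recent work [Lauritzen and Zwiernik (2026), Grzegorczyk (2026)]. Ghassami et al. (2020) describe equivalence of Gaussian networks by orthogonal transformations, which they assemble from sequences of plane rotations. Our argument obtains the whole transformation at once, without computing any of its entries.

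Result 1 is not new. It expresses the invariance of the standard imset [Studený (2005), Corollary 7.1]. The headed sets in its proof, and the Möbius inversion leading to them, are those of the characteristic imset [Hemmecke, Lindner and Studený (2010), Theorem 3.2]. Lemma 3.9 of that paper contains a related argument with a sink. Andrews et al. (2022) expand log-densities over such sets. What we have not seen elsewhere is the application of the identity to projections, which turns it directly into a reparametrization.

Testing necessity on a single edge or v-structure is a standard device. For Markov equivalence we work with moral graphs, as Frydenberg (1990) did. Coons, Hollering and Chakrabarty Paul (2026, Corollary 2.6) deduce from the Verma–Pearl theorem that the moral graphs of induced subgraphs determine the equivalence class. We prove this directly by deleting one node from a minimal set. One step of that argument, that the parents of $s$ are also parents of $c$, appears in the proof of Lemma 4.2 of Kočka, Bouckaert and Studený (2001).

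## Supplement: Proofs

Write $G[U]$ for the subgraph induced on $U$. A *sink* is a node without children. Every nonempty DAG has one.

### S.1. Proof of Result 1

Call $h\in S$ a *head* of the set $S$ if all other members of $S$ are parents of $h$. By acyclicity, a set has at most one head.

The same sets have heads in $G$ and in $H$. Indeed, let $S$ have head $h$ in $G$, and let $s$ be a sink of $H[S]$. We claim that $s$ is adjacent to every other node of $S$. This is clear if $s=h$. Otherwise $h\to s$ in $H$, and a node $u\in S\setminus\{s\}$ not adjacent to $s$ would give a v-structure $u\to h\leftarrow s$ of $G$ that $H$ lacks. So the claim holds, and $s$, being a sink, is a head of $S$ in $H$. The converse follows by symmetry.

Now define $\psi$ recursively by $\varphi(A)=\sum_{S\subseteq A}\psi(S)$. In either graph,

$$
\varphi(\mathrm{fa}(v))-\varphi(\mathrm{pa}(v))=\sum_{S:\ v\in S\subseteq \mathrm{fa}(v)}\psi(S),
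$$

and this sum runs over the sets with head $v$. Hence each side of (3.1) is the sum of $\psi(S)$ over all sets that have a head. ∎

### S.2. Proof that (1) implies (2)

Let $\mathbf y$ satisfy (2.1) for $G$, and use the inner product $\langle X,X'\rangle=E(XX')$. For $A\subseteq V$, let $P_A$ be the orthogonal projection onto

$$
L(A)=F_{A\cap\mathcal Q}+\operatorname{span}\{y_t: t\in A\cap\mathcal Y\}.
$$

Regress each phenotype on its parents in $H$:

$$
y_t=P_{\mathrm{pa}_H(t)}\,y_t+\tau_t e_t,\qquad \tau_t>0,\quad \|e_t\|=1.
\tag{S.1}
$$

The residual is nonzero because $\mathbf y$ has a nonsingular covariance matrix given $\mathbf q$. The corresponding standardized residual for $G$ is $\varepsilon_t$, since $\varepsilon_t$ has mean zero and is independent of the parents of $t$ in $G$.

Fix $X$ and apply Result 1 to $\varphi(A)=\|P_AX\|^2$. The QTLs have no parents, so their terms are the same on both sides and cancel. For a phenotype $t$, in either graph, $L(\mathrm{fa}(t))$ is the orthogonal sum of $L(\mathrm{pa}(t))$ and the line through the residual of $y_t$. Therefore

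$$
\sum_{t}\langle X,e_t\rangle^2=\sum_t\langle X,\varepsilon_t\rangle^2\le\|X\|^2,
$$

the last step being Bessel's inequality.

Take $X=e_s$. The term $t=s$ on the left already equals $\|X\|^2=1$. Hence $e_s$ is orthogonal to the other $e_t$. Moreover, equality holds in Bessel's inequality, so $e_s$ lies in the span of the $\varepsilon_t$. Thus $\mathbf e=O\boldsymbol\varepsilon$ for a constant orthogonal matrix $O$, and $\mathbf e\sim N_T(\mathbf 0,I)$ is independent of $\mathbf q$.

Equations (S.1) are therefore of the form (2.1) for $H$. This proves $\mathcal M(G)\subseteq\mathcal M(H)$, and symmetry gives equality. ∎

### S.3. Proof that (2) implies (1)

Suppose (1) fails. After exchanging $G$ and $H$ if necessary, one of two cases occurs.

- (i) Nodes $a,b$ are adjacent in $G$ but not in $H$. Put $C=\varnothing$.
- (ii) The skeletons agree, and $a\to c\leftarrow b$ is a v-structure of $G$ but not of $H$. Put $C=\{c\}$.

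Name $a,b$ so that $a$ precedes $b$ in a topological order of $H$, and let $Z=\mathrm{pa}_H(b)$. Then $a\notin Z$. Also $C\subseteq Z$: in case (ii), $c$ is a parent of $a$ or $b$ in $H$, so it precedes its neighbor $b$.

Give $\mathbf q$ the uniform law. Under any member of $\mathcal M(H)$, each node is a function of its parents and its own independent noise. Hence $a\perp\!\!\!\perp b\mid Z$.

The set $S=\{a,b\}\cup C$ has a head $h$ in $G$, which must be a phenotype. Writing $x_v=y_v$ for phenotypes, consider the member of $\mathcal M(G)$ given by

$$
y_h=\sum_{v\in S\setminus\{h\}}x_v+\varepsilon_h,\qquad y_t=\varepsilon_t\quad(t\ne h).
$$

The nodes outside $S$ are jointly independent of those in $S$. So if this law belonged to $\mathcal M(H)$, we would have $a\perp\!\!\!\perp b\mid C$.

In case (i) this fails because $\operatorname{cov}(x_a,x_b)>0$. In case (ii), the density of $(x_a,x_b)$ given $y_c$, relative to the product of their marginal laws, is proportional to $\exp\{-(y_c-x_a-x_b)^2/2\}$. Both scores are nonconstant, so the factor $\exp(-x_ax_b)$ prevents this density from being a product. Hence $\mathcal M(G)\neq\mathcal M(H)$. ∎

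This completes the proof of the graphical criterion.

### S.4. Proof that (1) and (3) are equivalent

The *moral graph* of a DAG joins two nodes when they are adjacent or have a common child. Let $\mathrm{An}_G(W)$ consist of $W$ and its ancestors. We use the following standard restatement of d-separation in a single graph [Lauritzen et al. (1990); Lauritzen (1996), Proposition 3.25].

> For disjoint $A,B,Z$, the set $Z$ d-separates $A$ from $B$ in $G$ if and only if every path from $A$ to $B$ in the moral graph of $G[\mathrm{An}_G(A\cup B\cup Z)]$ meets $Z$.

Suppose (1) fails, and take $a,b,Z$ as in S.3. In $G$, the set $Z$ does not block the edge of case (i) or the path $a\to c\leftarrow b$ of case (ii). In $H$, the node $b$ comes last in $\mathrm{An}_H(\{a,b\}\cup Z)$, so its moral neighbors there are exactly $Z$. Thus $Z$ d-separates $a$ from $b$ in $H$ but not in $G$, and (3) fails.

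Now assume (1). A moral graph is determined by the skeleton and the v-structures. So for every $U\subseteq V$, the graphs $G[U]$ and $H[U]$ have the same moral graph $m(U)$.

Suppose $Z$ does not d-separate $A$ from $B$ in $G$, and put $W=A\cup B\cup Z$. Choose a minimal $U\supseteq W$ such that

- all sinks of $G[U]$ lie in $W$, and
- $m(U)$ has a path from $A$ to $B$ that avoids $Z$.

Such a set exists, since $\mathrm{An}_G(W)$ has both properties.

Suppose $H[U]$ has a sink $s\notin W$. Then $s$ has a child $c$ in $G[U]$. Every parent $u$ of $s$ in $G[U]$ is adjacent to $c$, for otherwise $u\to s\leftarrow c$ would be a v-structure of $H$ but not of $G$. By acyclicity, $u\to c$ in $G$. Hence deleting $s$ from $G[U]$ creates no new sink and destroys no moral edge between the remaining nodes. Furthermore, the neighbors of $s$ in $m(U)$ are its parents in $H[U]$. These are pairwise joined, so a path through $s$ can skip it. Thus $U\setminus\{s\}$ has both properties, contradicting minimality.

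So all sinks of $H[U]$ lie in $W$, which gives $U\subseteq\mathrm{An}_H(W)$. The path in $m(U)$ then lies in $m(\mathrm{An}_H(W))$, and $Z$ does not d-separate $A$ from $B$ in $H$. By symmetry, (3) holds. ∎

**Remark.** Theorem 1 also holds for joint laws if arrows between QTLs are allowed and $p(\mathbf q)$ ranges over the positive laws that factorize along $G[\mathcal Q]$. In S.2, apply Result 1 also to $G[\mathcal Q]$ and $H[\mathcal Q]$. It shows that the QTL terms still cancel and, with $\varphi(A)=\log p(\mathbf q_A)$, that $p(\mathbf q)$ factorizes along $H[\mathcal Q]$. In S.3, the head $h$ may now be a QTL, in which case $S\subseteq\mathcal Q$. Center the scores under the uniform law, scale them into $[-1,1]$, and take $p(\mathbf q)\propto1+\frac12\prod_{v\in S}x_v$ and $\mathbf y=\boldsymbol\varepsilon$. This law belongs to the model of $G$. It makes $x_a$ and $x_b$ correlated, in case (ii) conditionally on any $q_c$ with $x_c\ne0$.
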